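# A short convergence proof for inexact accelerated proximal point algorithms

Claude

*Autonomous unpublished manuscript*

Salzo and Villa proved two convergence theorems for accelerated proximal point algorithms, one for each of two types of error in the proximal step. We derive both from a single telescoping inequality, under the original hypotheses: a proper, convex and lower semicontinuous objective, step sizes that are nondecreasing up to a constant factor, and errors of order $1/k^q$, with $q>3/2$ for type 1 and $q>1/2$ for type 2. The objective values converge to the infimum even if it is infinite or not attained, and the rates hold whenever it is attained. The new ingredient is an explicit weight in the usual energy, which lets a type 1 error $\varepsilon_k$ be treated like a type 2 error of order $k\varepsilon_k$. No estimate sequence, $\varepsilon$-subdifferential calculus or Gronwall-type lemma is needed.

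**Keywords:** accelerated proximal point algorithms, inexact proximal steps, energy estimates, convergence rates

**Mathematical Subject Classification:** 90C25 (65K10)

## 1 Introduction

Let $F:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous on a real Hilbert space $\mathcal H$. This note concerns the problem

$$F^*=\inf_{x\in\mathcal H}F(x),\tag{P}$$

and methods that approach it through the proximity operator

$$\operatorname{prox}_{\lambda F}(y)=\operatorname*{argmin}_{w\in\mathcal H}\Big\{F(w)+\frac1{2\lambda}\|w-y\|^2\Big\},\qquad\lambda>0.$$

Building on Nesterov's acceleration, Güler [5] combined proximal steps with extrapolation and obtained $F(x_k)-F^*=O(1/k^2)$ when a minimizer exists and the step sizes stay away from zero.

Salzo and Villa [9] found a gap in Güler's treatment of inexact steps and analyzed two inexact algorithms. In the first, IAPPA1, the proximal subproblem is solved up to a tolerance on its value (*type 1* errors). In the second, IAPPA2, its optimality condition is relaxed (*type 2* errors). Their main result is the pair of Theorems 4 and 6 in [9], which assume that the step sizes are nondecreasing up to a constant factor and that the errors are $O(1/k^q)$. The iterates then form a minimizing sequence if $q>3/2$ for type 1 and if $q>1/2$ for type 2, with explicit rates when (P) has a solution. The proofs use estimate sequences. For type 1 they also follow a second, uncomputable sequence defined through exact proximal points.

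Shorter analyses use an energy of the kind employed by Beck and Teboulle [4]. For type 2 errors the energy inequality telescopes; see Barré, Taylor and Bach [2]. For type 1 errors it contains a further term, which involves the distance from an auxiliary iterate to the comparison point. Schmidt, Le Roux and Bach [10] bound this distance by a nonlinear Gronwall lemma, and related arguments appear in [1, 7, 8]. They obtain better type 1 rates than [9], but they compare the iterates with a minimizer. Thus they do not give the whole of Theorem 4 in [9], which covers problems without solutions and even $F^*=-\infty$. For exact methods on such problems, see [3, 5].

We show that the distance need not be bounded at all. If its square is given the weight $1+1/(2k+1)$ in the energy, instead of $1$, the type 1 inequality also telescopes, for every comparison point. One summation then proves both theorems of [9] in full. The simplification lies in this weight and in the joint proof it allows. The type 2 case, taken alone, is the known energy argument, written for the full parameter range of IAPPA2.

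Section 2 puts the two error criteria in a common form. Section 3 recalls the algorithms and proves the energy inequality, and Section 4 deduces the convergence theorems. These three sections are self-contained. Section 5 compares the argument with earlier ones.

## 2 General setting

### 2.1 Assumptions

Throughout, $F$ is as in the introduction. Unless stated otherwise, $F^*$ may be $-\infty$ and need not be attained. Lower semicontinuity and the completeness of $\mathcal H$ serve only to guarantee that the steps of the algorithms can be carried out.

### 2.2 Approximate proximal points

Fix $y\in\mathcal H$, $\lambda>0$ and $\varepsilon\ge0$. The following are the criteria of [9], with the $\varepsilon$-subdifferentials written out.

**Definition 1.** A point $z$ is a *type 1 approximation* of $\operatorname{prox}_{\lambda F}(y)$ with precision $\varepsilon$ if

$$2\lambda F(z)+\|z-y\|^2\le2\lambda F(w)+\|w-y\|^2+\varepsilon^2\qquad\forall w\in\mathcal H.\tag{AT1}$$

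It is a *type 2 approximation* with precision $\varepsilon$ if

$$F(w)\ge F(z)+\frac1\lambda\langle w-z,y-z\rangle-\frac{\varepsilon^2}{2\lambda}\qquad\forall w\in\mathcal H.\tag{AT2}$$

Each condition forces $z\in\operatorname{dom}F$.

**Lemma 1.** *The inequality*

$$2\lambda\big(F(z)-F(u)\big)\le2\langle y-z,z-u\rangle+\theta\|z-u\|^2+\omega\varepsilon^2\qquad\forall u\in\operatorname{dom}F\tag{1}$$

*holds*

*i) under (AT1), for every $\theta\in(0,1]$ and $\omega=1/\theta$;*

*ii) under (AT2), for $\theta=0$ and $\omega=1$.*

*Proof.* Item ii) restates (AT2). For i), take $w=z+\theta(u-z)$ in (AT1). Using $F(w)\le F(z)+\theta(F(u)-F(z))$ and expanding $\|w-y\|^2$, we find

$$2\lambda\theta\big(F(z)-F(u)\big)\le2\theta\langle y-z,z-u\rangle+\theta^2\|z-u\|^2+\varepsilon^2.$$

Division by $\theta$ gives (1). □

Item i) is, up to notation, the approximate descent inequality used by Lin, Mairal and Harchaoui [7]. The test point $w$ appears, for strongly convex $F$, in the proof of Proposition 1 in [9].

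## 3 An energy for both algorithms

### 3.1 General framework

Fix $A_0>0$, $a\in(0,2]$ and sequences $\lambda_k>0$, $\varepsilon_k\ge0$, $a_k\in[a,2]$. Starting from $x_0=\nu_0\in\operatorname{dom}F$, consider the iteration

$$\left\lfloor\begin{array}{l}
\alpha_k\in(0,1)\ \text{ solves }\ \alpha_k^2=a_k(1-\alpha_k)A_k\lambda_k\\[2pt]
A_{k+1}=(1-\alpha_k)A_k\\[2pt]
y_k=(1-\alpha_k)x_k+\alpha_k\nu_k\\[2pt]
x_{k+1}\ \text{ approximates }\operatorname{prox}_{\lambda_kF}(y_k)\text{ with precision }\varepsilon_k\\[2pt]
\nu_{k+1}=\nu_k-\dfrac{a_k}{\alpha_k}(y_k-x_{k+1}).
\end{array}\right.\tag{2}$$

The two algorithms of [9] are the following instances.

- **IAPPA1:** the approximations are of type 1 and $a_k=1$ for all $k$.
- **IAPPA2:** the approximations are of type 2 and $a_k\in[a,2]$ is arbitrary.

The hypothesis of [9] on the step sizes is that, for some $M>0$,

$$\lambda_j\le M\lambda_i\qquad\text{for all }j\le i.\tag{3}$$

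We use it only in the next estimate, which is essentially due to Güler [5].

**Lemma 2.** *If (3) holds, then $A_k=O(1/k^2)$ and $1/(\lambda_kA_{k+1})=O(k^2)$.*

*Proof.* The sequence $r_k=A_k^{-1/2}$ is increasing, and (2) gives

$$r_{k+1}^2-r_k^2=\alpha_kr_{k+1}^2=\sqrt{a_k\lambda_k}\;r_{k+1}.$$

Dividing by $r_{k+1}+r_k\in[r_{k+1},2r_{k+1}]$, we obtain $\frac12\sqrt{a\lambda_k}\le r_{k+1}-r_k\le\sqrt{2\lambda_k}$. Since $\lambda_0/M\le\lambda_j\le M\lambda_k$ for $j\le k$, summation yields

$$r_k\ge\frac k2\sqrt{\frac{a\lambda_0}M},\qquad\frac{r_{k+1}}{\sqrt{\lambda_k}}\le r_0\sqrt{\frac M{\lambda_0}}+(k+1)\sqrt{2M}.$$

Squaring gives both claims. □

### 3.2 Construction of the energy

Define the weights

$$\begin{aligned}
c_k&=1+\frac1{2k+1},&\qquad\omega_k&=(2k+2)(2k+3)&\qquad&\text{for IAPPA1},\\
c_k&=1,&\omega_k&=1&&\text{for IAPPA2}.
\end{aligned}$$

**Theorem 1.** *For either algorithm and any $x\in\operatorname{dom}F$, the energy*

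$$E_k=\frac2{A_k}\big(F(x_k)-F(x)\big)+c_k\|\nu_k-x\|^2$$

*satisfies*

$$E_{k+1}\le E_k+\frac{\omega_k\varepsilon_k^2}{\lambda_kA_{k+1}}\qquad\forall k\ge0.\tag{4}$$

*Proof.* Put $v_k=\nu_k-x$, $d=(y_k-x_{k+1})/\alpha_k$ and $u=(1-\alpha_k)x_k+\alpha_kx$. From (2) and the convexity of $F$,

$$x_{k+1}-u=\alpha_k(v_k-d),\qquad v_{k+1}=v_k-a_kd,\qquad\frac{F(u)-F(x)}{A_{k+1}}\le\frac{F(x_k)-F(x)}{A_k}.$$

Apply (1) with $y=y_k$ and $z=x_{k+1}$, and divide by $\lambda_kA_{k+1}=\alpha_k^2/a_k$. For any pair $(\theta,\omega)$ allowed by Lemma 1, this gives

$$\frac2{A_{k+1}}\big(F(x_{k+1})-F(x)\big)\le\frac2{A_k}\big(F(x_k)-F(x)\big)+Q+\frac{\omega\varepsilon_k^2}{\lambda_kA_{k+1}},\tag{5}$$

where

$$Q=2a_k\langle d,v_k-d\rangle+a_k\theta\|v_k-d\|^2.$$

It remains to check that $Q\le c_k\|v_k\|^2-c_{k+1}\|v_{k+1}\|^2$ when $\omega=\omega_k$.

*Errors of type 1.* Here $a_k=1$, $d=v_k-v_{k+1}$ and $\theta=1/\omega_k=\frac1{2k+2}-\frac1{2k+3}$. By Young's inequality,

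$$Q=2\langle v_k,v_{k+1}\rangle-(2-\theta)\|v_{k+1}\|^2\le c_k\|v_k\|^2-\Big(2-\theta-\frac1{c_k}\Big)\|v_{k+1}\|^2.$$

Since $1/c_k=1-\frac1{2k+2}$, the last bracket equals $1+\frac1{2k+3}=c_{k+1}$.

*Errors of type 2.* Here $\theta=0$ and $a_k^2\le2a_k$, so

$$Q\le2a_k\langle d,v_k\rangle-a_k^2\|d\|^2=\|v_k\|^2-\|v_{k+1}\|^2.\qquad\square$$

## 4 Convergence analysis

**Theorem 2.** *Let $(x_k)_{k\in\mathbb N}$ be generated by IAPPA1 or IAPPA2, with step sizes satisfying (3) and $\varepsilon_k=O(1/k^q)$. Set*

$$p=q-1\quad\text{for IAPPA1},\qquad p=q\quad\text{for IAPPA2},$$

*and assume $p>1/2$. Then $F(x_k)\to F^*$. If moreover $F^*$ is attained, then*

$$F(x_k)-F^*=\begin{cases}O(1/k^2)&\text{if }p>3/2,\\ O(\log k/k^2)&\text{if }p=3/2,\\ O(1/k^{2p-1})&\text{if }1/2<p<3/2.\end{cases}\tag{6}$$

*Proof.* Fix $x\in\operatorname{dom}F$. Summing (4) and dropping the term $c_k\|\nu_k-x\|^2\ge0$, we get

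$$F(x_k)-F(x)\le\frac{A_k}2\Big(|E_0|+\sum_{i=0}^{k-1}\frac{\omega_i\varepsilon_i^2}{\lambda_iA_{i+1}}\Big).\tag{7}$$

For both algorithms $\omega_i\varepsilon_i^2=O(i^{-2p})$. By Lemma 2, $A_k=O(1/k^2)$ and the $i$-th summand is $O(i^{2-2p})$. In the three cases of (6), the sum is therefore $O(1)$, $O(\log k)$ and $O(k^{3-2p})$, respectively. Hence the right-hand side of (7) has the order displayed in (6), and in particular tends to zero.

It follows that $\limsup_kF(x_k)\le F(x)$ for every $x\in\operatorname{dom}F$. Since $F(x_k)\ge F^*$, we conclude that $F(x_k)\to F^*$, whether or not $F^*$ is finite. Taking for $x$ a minimizer gives (6). □

**Remark 1.** For IAPPA2, Theorem 2 is Theorem 6 of [9]. For IAPPA1, Theorem 4 of [9] asserts convergence for $q>3/2$, which is the condition $p>1/2$. Its rates, which assume a minimizer, compare with (6) as follows.

| Decay of the errors | Theorem 4 in [9] | Estimate (6) |
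|---|---|---|
| $3/2<q<2$ | $O(1/k^{2q-3})$ | $O(1/k^{2q-3})$ |
| $q=2$ | $O(\log^2k/k)$ | $O(1/k)$ |
| $2<q<5/2$ | $O(1/k)$ | $O(1/k^{2q-3})$ |
| $q=5/2$ | $O(1/k)$ | $O(\log k/k^2)$ |
| $q>5/2$ | $O(1/k)$ | $O(1/k^2)$ |

Thus every assertion of the two theorems has been proved.

## 5 Comparison with earlier proofs

The following remarks are not needed for Theorem 2.

**Remark 2 (the steps that are avoided).** The energy proof for type 1 errors in [10], and its recent Hilbert space version in [8], has three steps besides the energy computation itself.

1. The error is decomposed, by $\varepsilon$-subdifferential calculus, into an approximate subgradient and a residual vector.
2. The distance $\|\nu_k-x\|$, which multiplies the residual, is bounded by the square root of the energy.
3. The resulting nonlinear recursion is solved by a discrete Bihari–LaSalle lemma.

Here Lemma 1 replaces the first step, and the other two disappear.

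The second step uses $F(x_k)\ge F(x)$, and it can fail if there is no minimizer. For example, take $F(t)=t$ on $\mathbb R$, $x=x_0=0$, $a_k=\lambda_k=1$ and exact proximal steps. Then $y_k-x_{k+1}=1$, so $\nu_k=1/A_0-1/A_k\to-\infty$. Yet the unweighted energy is nonincreasing, by the type 2 case of Theorem 1 with $\varepsilon_k=0$. Our proof never uses the sign of $F(x_k)-F(x)$, so problems without solutions need no separate argument.

**Remark 3 (the origin of the weights).** The type 1 bound on $Q$ is equivalent to

$$\frac{\|v_{k+1}\|^2}{(2k+2)(2k+3)}\le\|v_{k+1}-v_k\|^2+\frac{\|v_k\|^2}{2k+1}-\frac{\|v_{k+1}\|^2}{2k+3}.$$

Summed over $k$, for a sequence with $v_0=0$, this is a slightly weakened form of Hardy's classical inequality [6, Theorem 326]. An exact step with $a_k=1$ lowers the unweighted energy by at least $\|v_{k+1}-v_k\|^2$, a gain that is usually discarded. The weights $c_k$ use that gain to absorb the term $\theta\|v_{k+1}\|^2$ created by the error.

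**Remark 4 (sharper rates when a minimizer exists).** For type 1 errors with $q\le5/2$, the rates (6) are weaker than those found in [10] for problems with a minimizer. For IAPPA1, those rates also follow from (5).

Let $x$ be a minimizer, and define $R_k\ge0$ by $R_k^2=\frac2{A_k}(F(x_k)-F^*)+\|v_k\|^2$. We have $Q\le\|v_k\|^2-(1-\theta)\|v_{k+1}\|^2$ and $\|v_{k+1}\|\le R_{k+1}$, so (5) gives

$$R_{k+1}^2\le R_k^2+\theta R_{k+1}^2+\frac{\varepsilon_k^2}{\theta\alpha_k^2}\qquad\forall\theta\in(0,1].$$

If $\delta=R_{k+1}-R_k>0$, choose $\theta=\delta/(2R_{k+1})$. Since $R_{k+1}^2-R_k^2\ge\delta R_{k+1}$, we obtain $\delta\le2\varepsilon_k/\alpha_k$. Therefore

$$F(x_k)-F^*\le\frac{A_k}2\Big(R_0+2\sum_{i=0}^{k-1}\frac{\varepsilon_i}{\alpha_i}\Big)^2.$$

Under (3), Lemma 2 gives $1/\alpha_i=(\lambda_iA_{i+1})^{-1/2}=O(i)$. If $\varepsilon_k=O(1/k^q)$, the bound is then $O(1/k^2)$ for $q>2$, $O(\log^2k/k^2)$ for $q=2$, and $O(1/k^{2q-2})$ for $1<q<2$.

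## References

[1] J.-F. Aujol and C. Dossal. Stability of over-relaxations for the forward-backward algorithm, application to FISTA. *SIAM J. Optim.*, 25(4):2408–2433, 2015.

[2] M. Barré, A. Taylor, and F. Bach. A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives. arXiv:2106.15536, 2021.

[3] H. H. Bauschke, M. N. Bui, and X. Wang. Applying FISTA to optimization problems (with or) without minimizers. arXiv:1811.09313, 2018.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[5] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 2(4):649–664, 1992.

[6] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[7] H. Lin, J. Mairal, and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *J. Mach. Learn. Res.*, 18:1–54, 2018.

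[8] S. Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665, 2025.

[9] S. Salzo and S. Villa. Inexact and accelerated proximal point algorithms. *J. Convex Anal.*, 19(4):1167–1192, 2012. Statement numbers refer to the preprint version.

[10] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems 24*, 2011. arXiv:1109.2415.
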